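\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\Dconv}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\AMSE}{\operatorname{AMSE}}

\title{A pathwise proof of optimal boundary penalization\\ for a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Groeneboom and Jongbloed on the penalized
least squares estimate of a nondecreasing hazard at the endpoints of an interval
$[0,a]$. The endpoint estimates are monotone in the penalties, so a uniform error of
smaller order than $n^{-2/3}$ can be moved into the penalty. A crude Brownian
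embedding, which we prove, then reduces the problem to calculus on a single path. The
limit distributions, the optimal rate and the optimal constants all follow from one
convergence statement. The sign and the variance in the limit at $a$ are corrected.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The ageing of a component is commonly modeled by assuming that its hazard rate
increases on some interval $[0,a]$. Isotonic least squares estimates such a hazard
consistently inside the interval, but not at its endpoints. This matters when the
estimate is used to generate bootstrap samples, as in \cite{GJtest}. Groeneboom and
Jongbloed \cite{GJ} therefore add a penalty at each endpoint. Their main result,
Theorem 2.1, gives local formulas and limit distributions for the two endpoint values,
shows that the penalties should be of order $n^{-2/3}$, and identifies the best
constants.

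Such penalties go back to \cite{WS}, where the same limit functional is obtained for a
decreasing density; see also \cite{SW}. A version for monotone regression is Theorem 2
of \cite{ZW}. The proofs in \cite{GJ} and \cite{ZW} have a common plan. A rescaled
process converges weakly on compact subsets of $(0,\infty)$, and two further
probability estimates keep its extremum away from $0$ and from $\infty$. The second of
these requires cutting the half-line into blocks, applying a maximal inequality on
each, and summing. In \cite{GJ} the optimal rate comes from a separate argument, which
balances orders of magnitude at a fixed value of the rescaled time.

Our starting point is that the estimation error has the form
$$
\inf_s\ \frac{\text{penalty}+\text{drift}(s)+\text{noise}(s)}{s}.
$$
Changing the noise uniformly by at most $\epsilon$ has no more effect than changing
the penalty by $\pm\epsilon$, however small or large $s$ is. So the noise can be
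replaced by Brownian motion on the whole interval at once, provided the error is
$o_P(n^{-2/3})$. What remains is deterministic. No weak convergence of processes,
blocking or empirical process inequality is needed. The same argument covers both
endpoints, and also penalties that are too small or too large, which settles the
question of the rate.

Strong approximation is an established device in isotonic estimation. The Hungarian
embedding \cite{KMT} is used in \cite{GHL} and, near the boundary, in \cite{KL}; to our
recollection a strong approximation is also used in \cite{WS}. For cumulative hazards,
see \cite{BCH}. We use none of these results. The modest accuracy needed here is
obtained by Brillinger's method \cite{Br} of embedding sums of exponential variables,
applied to R\'enyi's representation \cite{Re} of the order statistics.

In section \ref{sec:main} we prove the embedding and then Theorem \ref{th:main}, and
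compare the statement with the one in \cite{GJ}. The calculus lemma is in the appendix.

\section{Penalized least squares estimates at the endpoints}
\label{sec:main}

Let $X_1,X_2,\dots$ be independent, with distribution function $F_0$ and density $f_0$
on $[0,\infty)$, and let $F_0(a)<1$. The hazard is $h_0=f_0/(1-F_0)$. With $\FF_n$ the
empirical distribution function of the first $n$ observations and
$X_{(1)}<\dots<X_{(n)}$ their order statistics, put
$$
H_0=-\log(1-F_0),\qquad \HH_n=-\log(1-\FF_n),\qquad v=e^{H_0}-1 .
$$
Apart from textbook facts on Brownian motion and sums of independent variables, we use
two classical results.

\begin{itemize}
\item \emph{R\'enyi's representation} \cite{Re}. The order statistics of $n$
independent standard exponential variables are jointly distributed as
$Y_k=\sum_{j\le k}E_j/(n-j+1)$, $1\le k\le n$, where the $E_j$ are independent
standard exponential.
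\item \emph{Skorokhod's embedding} (\cite{Bi}, Theorem 37.6, applied successively). Let
$\xi_1,\dots,\xi_n$ be independent and centered, with finite fourth moments, and let
$B$ be standard Brownian motion. There are times $0=T_0\le\dots\le T_n$, with
independent increments $\tau_j$, such that $(B(T_k))_k$ is distributed as
$(\xi_1+\dots+\xi_k)_k$, and $E\tau_j=E\xi_j^2$, $E\tau_j^2\le4E\xi_j^4$.
\end{itemize}

All that matters about the exponent in the next lemma is that $7/10>2/3$.

\begin{lemma}
\label{lem:embed}
For each $n$, the order statistics can be constructed from a standard Brownian motion
$B$ in such a way that
$$
\sup_{x\in[0,a]}\bigl|\HH_n(x)-H_0(x)-n^{-1/2}B(v(x))\bigr|=O_P(n^{-7/10}).
$$
\end{lemma}

\begin{proof}
Put $d_j=1/(n-j+1)$ and $\ell_k=-\log(1-k/n)$. Embed the variables
$\xi_j=\sqrt n\,d_j(1-E_j)$ in $B$, so that we may assume
$B(T_k)=\xi_1+\dots+\xi_k$. By R\'enyi's representation we can take
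$X_{(k)}=\inf\{x:H_0(x)\ge Y_k\}$. Then $\HH_n(x)=\ell_k$ if
$Y_k\le H_0(x)<Y_{k+1}$, where $Y_0=0$.

Fix $p\in(F_0(a),1)$ and let $m=\lfloor pn\rfloor$. All order terms below are uniform
in $0\le k\le m$ and $x\in[0,a]$. Comparing sums with integrals gives
$$
\sum_{j\le k}d_j=\ell_k+O(n^{-1}),\qquad
ET_k=n\sum_{j\le k}d_j^2=e^{\ell_k}-1+O(n^{-1}).
$$
Moreover, $\operatorname{Var}T_m\le4\sum_{j\le m}E\xi_j^4=O(n^{-1})$. The definition
of the $\xi_j$ and Kolmogorov's inequality now give, respectively,
\begin{equation}
\label{eq:grid}
\ell_k-Y_k=n^{-1/2}B(T_k)+O(n^{-1}),\qquad T_k=e^{\ell_k}-1+O_P(n^{-1/2}).
\end{equation}
Hence, with probability tending to one, $T_m\le1/(1-p)$ and $Y_m>H_0(a)$. On that
event, each $x\in[0,a]$ satisfies $Y_k\le H_0(x)<Y_{k+1}$ for some $k<m$, and
$H_0(x)-Y_k\le d_m\max_jE_j=O_P(n^{-1}\log n)$. So
$$
\HH_n(x)-H_0(x)=\ell_k-H_0(x)=n^{-1/2}B(T_k)+O_P(n^{-1}\log n).
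$$
In particular $\ell_k-H_0(x)=O_P(n^{-1/2})$, and (\ref{eq:grid}) gives
$T_k=v(x)+O_P(n^{-1/2})$. Since $B$ is almost surely H\"older continuous of order
$2/5$ on $[0,1/(1-p)]$, we get $B(T_k)=B(v(x))+O_P(n^{-1/5})$.
\end{proof}

Given penalties $\alpha_n,\beta_n\ge0$, the estimate $\hat h_n$ of \cite{GJ} is the
left derivative of the greatest convex minorant of the points
\begin{equation}
\label{eq:cusum}
(0,0),\qquad \bigl(X_{(i)},\HH_n(X_{(i)}-)+\alpha_n\bigr)\ \text{ for }X_{(i)}<a,
\qquad \bigl(a,\HH_n(a-)+\alpha_n-\beta_n\bigr),
\end{equation}
with $\hat h_n(0)=\hat h_n(0+)$. Almost surely, $\HH_n(a-)=\HH_n(a)$ and $X_{(n)}>a$
for all large $n$. If $X_{(n)}\le a$, we put $\hat h_n=0$.

Let $W$ be standard Brownian motion. For an endpoint $b\in\{0,a\}$, write
$c_b=\tfrac12h_0'(b)$ and $\sigma_b^2=h_0(b)/(1-F_0(b))$, so that
$\sigma_0^2=h_0(0)$. For $\gamma\in[0,\infty]$, define
$$
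Z_b(\gamma)=\inf_{t>0}\frac{\gamma+c_bt^2+W(\sigma_b^2t)}{t},\qquad
R_b(\gamma)=E\,Z_b(\gamma)^2,
$$
where $Z_b(\infty)=\infty$. In \cite{GJ}, the asymptotic mean squared error is the
second moment of the limit distribution. In order to compare arbitrary sequences of
penalties, we set
$$
\AMSE(b)=\sup_{L>0}\ \limsup_{n\to\infty}\
E\min\Bigl\{L,\ n^{2/3}\bigl(\hat h_n(b)-h_0(b)\bigr)^2\Bigr\}.
$$
This equals that second moment whenever a limit distribution exists.

\begin{thm}
\label{th:main}
Suppose that $h_0$ is nondecreasing on $[0,a]$ and has finite, strictly positive
one-sided derivatives at $0$ and $a$, and that $0\le\alpha_n,\beta_n\to0$. For the
statements about the endpoint $0$ in (ii) and (iv), suppose also that $h_0(0)>0$.
\begin{enumerate}
\item[(i)] Let $\delta\in(0,a)$. Almost surely, from some $n$ on,
$$
\hat h_n(0)=\inf_{0<x\le\delta}\frac{\HH_n(x)+\alpha_n}{x},\qquad
\hat h_n(a)=\sup_{a-\delta\le x<a}\frac{\HH_n(a)-\beta_n-\HH_n(x)}{a-x}.
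$$
\item[(ii)] The optimal order of the penalties is $n^{-2/3}$. More precisely,
$\AMSE(0)$ is always positive, and it is finite if and only if
$\alpha_n\asymp n^{-2/3}$. The same holds for $\AMSE(a)$ and $\beta_n$.
\item[(iii)] If $n^{2/3}\alpha_n\to\alpha\in(0,\infty)$, respectively
$n^{2/3}\beta_n\to\beta\in(0,\infty)$, then
$$
n^{1/3}\bigl(\hat h_n(0)-h_0(0)\bigr)\Dconv Z_0(\alpha),\qquad
n^{1/3}\bigl(\hat h_n(a)-h_0(a)\bigr)\Dconv-Z_a(\beta).
$$
\item[(iv)] The functions $R_0$ and $R_a$ attain their minima in $(0,\infty)$. The
choice $\alpha_n=\alpha n^{-2/3}$ minimizes $\AMSE(0)$ over all sequences of penalties
if and only if $\alpha$ minimizes $R_0$. The same holds for
$\beta_n=\beta n^{-2/3}$, $\AMSE(a)$ and $R_a$.
\end{enumerate}
\end{thm}

\begin{proof}
We treat the two endpoints together. Put
$$
(\Delta_n,\pi_n)=\bigl(\hat h_n(0)-h_0(0),\,\alpha_n\bigr)\ \text{ if }b=0,\qquad
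(\Delta_n,\pi_n)=\bigl(h_0(a)-\hat h_n(a),\,\beta_n\bigr)\ \text{ if }b=a.
$$
Let $x_s=|b-s|$ be the point of $[0,a]$ at distance $s$ from $b$, and define
\begin{gather*}
g(s)=\int_0^s|h_0(x_r)-h_0(b)|\,dr,\qquad u(s)=|v(x_s)-v(b)|,\\
D_n(s)=(\HH_n-H_0)(x_s)-(\HH_n-H_0)(b).
\end{gather*}
The function $g$ is nondecreasing, and $v$ is Lipschitz on $[0,a]$ with
$v'(b)=\sigma_b^2$. Hence there are $\kappa,C>0$ such that
\begin{equation}
\label{eq:gu}
\lim_{s\downarrow0}\frac{g(s)}{s^2}=c_b,\quad
\lim_{s\downarrow0}\frac{u(s)}{s}=\sigma_b^2,\qquad
g(s)\ge\kappa s^2\ \text{ and }\ u(s)\le Cs\ \text{ on }[0,a].
\end{equation}

(i) By the Glivenko--Cantelli theorem, almost surely $\HH_n\to H_0$ uniformly on
$[0,a]$. Since $H_0(a)>0$, for large $n$ all ordinates in (\ref{eq:cusum}) are
nonnegative. The minorant is then nondecreasing, and so lies below the whole graph of
the step function $\HH_n+\alpha_n$ on $(0,a)$. The middle points in (\ref{eq:cusum})
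belong to the closure of this graph, and can therefore be replaced by it. The first
slope of the minorant is the infimum of the slopes of chords from the first point, and
its last slope is the supremum of the slopes of chords to the last point. For either
endpoint this reads
$$
\Delta_n=\min\Bigl\{\inf_{0<s<a}Q_n(s),\ \frac{g(a)}a+o(1)\Bigr\},\qquad
Q_n(s)=\frac{\pi_n+g(s)+D_n(s)}{s},
$$
where the second entry comes from the chord joining the first and last points.

Choose $s_0\in(0,\delta)$ with $g(s_0)/s_0<\kappa\delta$. We have $Q_n(s)\to g(s)/s$
uniformly on $[s_0,a]$, and $g(s)/s\ge\kappa\delta$ on $[\delta,a]$. So, for large $n$,
\begin{equation}
\label{eq:local}
\Delta_n=\inf_{0<s\le\delta}Q_n(s),
\end{equation}
which is (i).

(iii) Let $\gamma_n=n^{2/3}\pi_n$. We prove that, along any subsequence,
\begin{equation}
\label{eq:key}
\gamma_n\to\gamma\in[0,\infty]\quad\Longrightarrow\quad
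n^{1/3}\Delta_n\Dconv Z_b(\gamma)\ \text{ in }[-\infty,\infty],
\end{equation}
where for $\gamma=0$ we assume $h_0(b)>0$.

Use the construction of Lemma \ref{lem:embed}. For each $n$ it preserves the law of the
order statistics, so (\ref{eq:local}) still holds with probability tending to one.
Extend $B$ to a two-sided Brownian motion and put
$$
W_n(r)=n^{1/6}\bigl\{B(v(b)\pm n^{-1/3}r)-B(v(b))\bigr\},\qquad r\ge0,
$$
with the plus sign if $b=0$ and the minus sign if $b=a$. This is a standard Brownian
motion. Write $g_n(t)=n^{2/3}g(n^{-1/3}t)$, $u_n(t)=n^{1/3}u(n^{-1/3}t)$ and
$I_n=(0,\delta n^{1/3}]$. By Lemma \ref{lem:embed},
$$
\sup_{t\in I_n}\bigl|n^{2/3}D_n(n^{-1/3}t)-W_n(u_n(t))\bigr|=O_P(n^{-1/30}).
$$
We move this error into the penalty. For real $\gamma$ and a function $w$, define
\begin{equation}
\label{eq:Psi}
\Psi_n(\gamma,w)=\inf_{t\in I_n}\frac{\gamma+g_n(t)+w(u_n(t))}{t},
\end{equation}
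and let $\epsilon_n=1/\log n$. Substituting $s=n^{-1/3}t$ in (\ref{eq:local}), we find
that, with probability tending to one,
$$
\Psi_n(\gamma_n-\epsilon_n,W_n)\ \le\ n^{1/3}\Delta_n\ \le\
\Psi_n(\gamma_n+\epsilon_n,W_n).
$$
The laws of the two bounds do not change if $W_n$ is replaced by the fixed Brownian
motion $W$. After this replacement, both converge almost surely to $Z_b(\gamma)$, by
Lemma \ref{lem:path}. Indeed, the conditions of that lemma on $g_n$ and $u_n$ follow
from (\ref{eq:gu}), and $W(r)/r\to0$ almost surely as $r\to\infty$. If $h_0(b)>0$, we
also have $Z_b(0)=-\infty$ almost surely, because
$\liminf_{r\downarrow0}W(r)/r=-\infty$. This proves (\ref{eq:key}), and hence (iii).

(ii) and (iv). Here $\sigma_b>0$; for $b=a$ this is automatic. Let $\Gamma$ be the
compact set of limit points of $(\gamma_n)$ in $[0,\infty]$. The function
$z\mapsto\min\{L,z^2\}$ is bounded and continuous on $[-\infty,\infty]$, so
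(\ref{eq:key}) and monotone convergence give
\begin{equation}
\label{eq:risk}
\AMSE(b)=\sup_{L>0}\,\sup_{\gamma\in\Gamma}E\min\{L,Z_b(\gamma)^2\}
=\sup_{\gamma\in\Gamma}R_b(\gamma).
\end{equation}
We have $R_b(0)=R_b(\infty)=\infty$. For $0<\gamma<\infty$, taking $t=1$ gives
$Z_b(\gamma)\le\gamma+c_b+W(\sigma_b^2)$. This is negative with positive probability,
so $R_b(\gamma)>0$. In the other direction, the line-crossing formula for Brownian
motion gives, for $z>0$,
$$
P\bigl(Z_b(\gamma)<-z\bigr)\le
P\bigl(W(\sigma_b^2t)<-\gamma-zt\text{ for some }t>0\bigr)=e^{-2\gamma z/\sigma_b^2}.
$$
The two bounds show that $R_b$ is bounded on compact subsets of $(0,\infty)$. Thus
(\ref{eq:risk}) is positive, and it is finite exactly when $\Gamma\subset(0,\infty)$.
This is (ii).

Finally, Lemma \ref{lem:path} with $g_n(t)=c_bt^2$, $u_n(t)=\sigma_b^2t$ and
$I_n=(0,\infty)$ shows that $Z_b:[0,\infty]\to[-\infty,\infty]$ is almost surely
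continuous. By Fatou's lemma $R_b$ is lower semicontinuous. It therefore attains its
minimum on $[0,\infty]$, necessarily at an interior point, and (iv) follows from
(\ref{eq:risk}).
\end{proof}

\begin{remark}
In \cite{GJ} the proof is written out at $0$ only, and the limit at $a$ is stated as
$\inf_{t>0}\{\beta+c_at^2+W(h_0(a)t)\}/t$. This needs two corrections. The sign must be
reversed: raising $\beta$ lowers $\hat h_n(a)$, but raises that expression. Also, the
variance $h_0(a)$ must be replaced by $\sigma_a^2=h_0(a)^2/f_0(a)$, in (iv) as well as
in (iii). The same factor $h_0^2/f_0$ appears in Theorem 3.1 of \cite{GJ}.

To see the effect, let $Z(\gamma)=\inf_{t>0}\{\gamma+t^2+W(t)\}/t$. Rescaling time by
$(\sigma_b/c_b)^{2/3}$ shows that $Z_b(\gamma)$ is distributed as
$(\sigma_b^2c_b)^{1/3}Z\bigl(\gamma(c_b/\sigma_b^4)^{1/3}\bigr)$. The optimal constants
are therefore $\gamma^*(\sigma_b^4/c_b)^{1/3}$, where $\gamma^*$ is any minimizer of
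$EZ(\gamma)^2$. (Uniqueness of the minimizer is not examined here or in \cite{GJ}.) So
the correction multiplies the optimal $\beta$ by $(1-F_0(a))^{-2/3}$, which is about
$7.4$ if $a$ is the $95\%$ quantile.
\end{remark}

\begin{remark}
Continuity of $h_0'$, assumed in \cite{GJ}, was not used. Positivity of $h_0$ is assumed
there in the paragraph preceding the theorem. It cannot be dropped from (ii) and (iv):
if $h_0(0)=0$ and $\alpha_n=0$, then (i) gives $\hat h_n(0)=h_0(0)$ for all large $n$.
\end{remark}

\begin{remark}
The asymptotic mean squared error cannot be read as a limit of ordinary mean squared
errors, since at $a$ these are infinite. On the event $X_{(n-1)}<a<X_{(n)}$, the last
two points in (\ref{eq:cusum}) give $\hat h_n(a)\ge(\log2-\beta_n)/(a-X_{(n-1)})$. On
this event $X_{(n-1)}$ has subdensity $n(n-1)F_0(x)^{n-2}f_0(x)(1-F_0(a))$, which stays
away from zero as $x\uparrow a$. Hence $E|\hat h_n(a)|=\infty$ whenever $n\ge2$ and
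$\beta_n<\log2$.
\end{remark}

\appendix
\section{Appendix: convergence of the infima}

\begin{lemma}
\label{lem:path}
Let $w$ be continuous on $[0,\infty)$, with $w(0)=0$ and $w(r)=O(r)$ as $r\to\infty$.
Let $g_n,u_n$ be functions on intervals $I_n$ that increase to $(0,\infty)$. Suppose
that $g_n(t)\ge\kappa t^2$ and $0\le u_n(t)\le Ct$ for fixed $\kappa,C>0$, and that
$g_n(t)\to ct^2$ and $u_n(t)\to\sigma^2t$ uniformly on compact subsets of
$(0,\infty)$. Define $\Psi_n$ by (\ref{eq:Psi}). If real numbers $\gamma_n$ converge to
$\gamma\in(0,\infty]$, then
$$
\Psi_n(\gamma_n,w)\longrightarrow\inf_{t>0}\frac{\gamma+ct^2+w(\sigma^2t)}{t}.
$$
The same is true for $\gamma=0$, provided the right side is then $-\infty$.
\end{lemma}

\begin{proof}
Write $q_n(t)=\{\gamma_n+g_n(t)+w(u_n(t))\}/t$, and let $q$ be its pointwise limit.
Evaluating at a fixed $t$ shows that $\limsup_n\inf q_n\le\inf q$. This settles the case
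$\gamma=0$.

If $\gamma>0$, choose a finite $\eta$ with $0<2\eta<\gamma$. The assumptions on $w$ give
a $K$ such that $|w(r)|\le\eta+Kr$ for all $r\ge0$. Hence
$$
q_n(t)\ge\frac{\gamma_n-\eta}{t}+\kappa t-KC,\qquad t\in I_n.
$$
If $\gamma=\infty$, then for large $n$ the right side is at least
$2\sqrt{\kappa(\gamma_n-\eta)}-KC$, which tends to infinity. If $\gamma<\infty$, then
$q$, and $q_n$ for all large $n$, are at least $\eta/t+\kappa t-KC$. This bound tends
to infinity at both ends of $(0,\infty)$, while $q_n(1)$ stays bounded. All these infima
can therefore be taken over one compact subinterval of $(0,\infty)$, and there
$q_n\to q$ uniformly.
\end{proof}

\end{document}
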